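# On Large Terminal Penalties and the Receding-Horizon Method for Parabolic Linear-Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for the Receding Horizon Control (RHC) method for parabolic linear-quadratic problems require a bound on the quadratic part $Q$ of the terminal cost. We ask how long the prediction horizon must be when $\|Q\|\le\beta$ and $\beta$ is large. We consider stabilizable and detectable systems with a self-adjoint generator with compact resolvent. For a scalar control, one horizon is stabilizing for all $Q\ge0$ if and only if the positive eigenvalues seen by the control have summable reciprocals. Under a Weyl-type bound, we prove that a large penalty costs at most an explicit dead time, to be subtracted from the horizon. For scalar controls satisfying a Weyl law and polynomial non-degeneracy conditions, this dead time is sharp: below it, some admissible penalty destabilizes the method. For the heat equation on $\Omega$, it equals $\frac{|\Omega|}{2\pi}\ln\ln\beta+O(1)$ in dimension two and is asymptotic to an explicit multiple of $(\ln\beta)^{1-2/d}$ in dimension $d\ge3$.

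**Key words.** Receding horizon control, terminal penalty, turnpike property, Müntz theorem, Weyl law.

**AMS subject classifications.** 49J20, 49N10, 93D15, 41A30.

## 1. Introduction

### 1.1. Context

This article deals with the infinite-horizon problem
$$\inf\int_0^\infty\ell(y(t),u(t))\,dt,\quad\text{subject to: }\dot y=Ay+Bu+f^\diamond,\quad y(0)=y_0,\tag{$P$}$$
where $\ell(y,u)=\frac12\|Cy\|_Z^2+\langle g^\diamond,y\rangle+\frac12\|u\|_U^2+\langle h^\diamond,u\rangle$. The spaces $V\subset Y\subset V^*$ form a Gelfand triple of real Hilbert spaces, and $U$, $Z$ are Hilbert spaces. The operator $A$ is self-adjoint with compact resolvent, $B\in\mathcal L(U,V^*)$, $C\in\mathcal L(Y,Z)$, $f^\diamond,g^\diamond\in V^*$, and $h^\diamond\in U$. We denote by $(\bar y,\bar u)$ the overtaking optimal solution, by $(y^\diamond,u^\diamond)$ the optimal steady state, and by $p^\diamond$ its Lagrange multiplier; see [5].

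The RHC method has a sampling time $\tau>0$ and a prediction horizon $T\ge\tau$. At time $n\tau$, it solves the problem on $(n\tau,n\tau+T)$ from the current state, with the terminal cost
$$\phi(y)=\tfrac12\langle y-y^\diamond,Q(y-y^\diamond)\rangle+\langle p^\diamond,y\rangle,\qquad Q=Q^*\ge0,$$
and applies the solution on $(n\tau,(n+1)\tau)$. We denote the resulting pair by $(y_{RH},u_{RH})$. Breiten and Pfeiffer [5] proved that, for $\tau$ large enough,
$$\|u_{RH}-\bar u\|_{L^2}\le Me^{-\lambda(T-\tau)}e^{-\lambda T}\,\|Q-\Pi\|\,\|y_0-y^\diamond\|_Y.\tag{1.1}$$
Here $\Pi$ is the Riccati operator and $\lambda$ is a decay rate of the optimal closed loop. Their analysis requires $Q$ to lie in a bounded set, on which $M$ depends.

Large penalties are, however, a common substitute for terminal constraints. We therefore ask what happens when this bounded set grows. Let
$$\mathcal Q_\beta=\{Q\in\mathcal L(Y)\,|\,Q=Q^*,\ 0\le Q\le\beta I\}.$$
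For fixed $\tau$, let $T^*(\beta)$ be the infimum of those $T'\ge\tau$ for which the method is exponentially stable for all $T\ge T'$ and all $Q\in\mathcal Q_\beta$. Even if $M$ did not depend on $\beta$, estimate (1.1) would be informative only for $T\gtrsim\ln\beta$.

Our main result is that the size of the penalty enters only through a much shorter dead time $\Delta(\beta)$. Under a Weyl-type bound on the eigenvalues, and for $T\ge\tau+\Delta(\beta)$, the method is exponentially stable on $Y$ and
$$\|u_{RH}-\bar u\|_{L^2}\le Me^{-\lambda(T-\tau-\Delta(\beta))}e^{-\lambda(T-\Delta(\beta))}\,\|y_0-y^\diamond\|_{\mathcal R},\tag{1.2}$$
with $M$ independent of $\beta$ (Theorem 4.1). The norm $\|\cdot\|_{\mathcal R}$ is finite whenever $y_0$ is a steady state or is reachable from $y^\diamond$. For non-degenerate, approximately controllable systems with a scalar control, it can be replaced by $\|\cdot\|_Y$, with a dead time of the same order.

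For non-degenerate scalar controls, the dead time cannot be shortened (Theorem 5.1). For the Dirichlet heat equation on $\Omega\subset\mathbb R^d$, we obtain the following values.

| $d$ | $T^*(\beta)$ |
|---|---|
| $1$ | $O(1)$ |
| $2$ | $\frac{\vert\Omega\vert}{2\pi}\ln\ln\beta+O(1)$ |
| $3$ | $(0.256\ldots+o(1))\,\vert\Omega\vert^{2/3}(\ln\beta)^{1/3}$ |

These are upper bounds for all smooth domains and all control operators covered by our assumptions. They are attained on almost every box, with an explicit scalar control. In particular, the boundedness assumption of [5] cannot be dropped in dimension $d\ge2$.

Let us discuss related work. Bounded sets of penalties are also assumed in [11], and the constants in the turnpike estimates of [10] depend on the terminal cost. The linear dependence on $Q-\Pi$ persists in recent finite-dimensional estimates, see [15, Lemma 2.2]. For controllable finite-dimensional systems, one can let $\beta\to\infty$ and recover the scheme of [12]. For the Riccati asymptotics in finite dimension we refer to [7], and for RHC estimates without a lower bound on $\tau$ to [19]. Parabolic RHC with finitely many actuators and no terminal cost is studied in [2].

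The Müntz condition is classically tied to null controllability by a scalar control, which fails for the heat equation when $d\ge2$; see [1, 9]. The quantity $\exp(-2\sum1/\mu_k)$ is the rate of Müntz approximation for well-separated exponents $\mu_k$ [14], and the growth of the coefficients in such approximations is studied in [18]. Our constant for $d\ge3$ comes from a constrained equilibrium problem of the type introduced in [16] and used for rational functions in [3]. We write its solution as a superposition of equilibrium measures, an idea taken from [6]. We are not aware of earlier work on the growth of $T^*(\beta)$.

The mechanism is the following. A penalty of size $\beta$ can force the predicted control to cancel all modes up to some frequency $\Lambda(\beta)$. The Laplace transform of such a control contains the factor $\prod_{\mu_k<\Lambda}\frac{\mu_k-z}{\mu_k+z}$. At moderate frequencies, this factor acts as a pure delay of length $2\sum_{\mu_k<\Lambda}1/\mu_k$.

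Section 2 contains an a priori bound for the finite-horizon problems. Section 3 is devoted to a decay estimate for the adjoint equation, from which (1.2) is deduced in Section 4. The lower bounds are proved in Section 5, and the heat equation is treated in Section 6.

### 1.2. Vector spaces

For $T\in(0,\infty]$, let $W(0,T)=\{y\in L^2(0,T;V)\,|\,\dot y\in L^2(0,T;V^*)\}$, with a norm that includes the $L^\infty(0,T;Y)$-norm. Spaces are complexified when resolvents are used. The letter $M$ denotes constants that may change from line to line. They never depend on $\beta$, $Q$, $T$, or the initial state, and in Sections 2 to 4 they do not depend on $\tau$. We always take $\beta\ge3$.

### 1.3. Assumptions

The following assumptions are in force in the whole article.

- **(A1)** The embedding $V\subset Y$ is compact, and $-A$ is associated with a bounded symmetric form $a$ such that $a(v,v)\ge\lambda_0\|v\|_V^2-\lambda_1\|v\|_Y^2$, with $\lambda_0>0$.
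- **(A2)** $A+BF$ is exponentially stable for some $F\in\mathcal L(Y,U)$.
- **(A3)** $A-KC$ is exponentially stable for some $K\in\mathcal L(Z,Y)$.

We use some standard consequences; see [4, 13] and [5, Sections 1.3 and 2]. The algebraic Riccati equation has a unique nonnegative solution $\Pi\in\mathcal L(Y,V)\cap\mathcal L(V^*,Y)$. The operator $A_\pi=A-BB^*\Pi$ is associated with a $V$-$Y$ coercive form and generates an exponentially stable analytic semigroup $S(t)$. We fix $\lambda\in(0,-\sup\operatorname{Re}\sigma(A_\pi))$ which is not an eigenvalue of $-A$. Then
$$\|S(t)\|_{\mathcal L(Y)}+t^{1/2}\|S(t)\|_{\mathcal L(V^*,Y)}\le Me^{-\lambda t}.$$
There is $\vartheta\in(\frac\pi4,\frac\pi2)$ such that $(z+A_\pi^*)^{-1}$ exists and is bounded in $\mathcal L(Y,V)$ on and to the left of the contour
$$\Gamma=\{\lambda+re^{\pm i\vartheta}\,|\,r\ge0\}.$$
Finally, uniformly in $T$,
$$\|y\|_{W(0,T)}\le M\big(\|y(0)\|_Y+\|f\|_{L^2(0,T;V^*)}\big)\quad\text{if }\dot y=A_\pi y+f\text{ or }\dot y=A_\pi^*y+f,\tag{1.3}$$
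$$\|y\|_{W(0,T)}\le M\big(\|u\|_{L^2}+\|Cy\|_{L^2}\big)\quad\text{if }\dot y=Ay+Bu,\ y(0)=0.\tag{1.4}$$

An eigenvalue $\mu$ of $-A$, with spectral projection $P_\mu$, is called *visible* if $B^*P_\mu\ne0$. Let $\mu_1<\mu_2<\dots$ be the positive visible eigenvalues, counted without multiplicity. We set $b_k=\|B^*P_{\mu_k}\|$ and $\mathcal N(r)=\#\{k\,|\,\mu_k\le r\}$. The next conditions are assumed only where indicated. In them, $\kappa>0$, $\gamma\ge1$, $0\le\gamma'<\gamma$, and $q\ge0$.

- **(S0)** $\sum_k1/\mu_k<\infty$.
- **(S1)** $\mathcal N(r)\le\kappa r^\gamma+Mr^{\gamma'}$ for $r\ge1$.
- **(S2)** $U=\mathbb R$, $|\mathcal N(r)-\kappa r^\gamma|\le Mr^{\gamma'}$ for $r\ge1$, and $\min(\mu_{k+1}-\mu_k,\,b_k)\ge\mu_k^{-q}/M$ for all $k$.
- **(S3)** Condition (S2) holds and $B^*e\ne0$ for every eigenvector $e$ of $A$.

With $c_s=\int_0^{\pi/2}\sin^st\,dt$, we define
$$\begin{aligned}\Lambda(\beta)&=\ln\beta,&\delta(\beta)&=2\kappa\ln\ln\beta&&\text{if }\gamma=1,\\ \Lambda(\beta)&=\Big(\frac{c_{\gamma-1}\ln\beta}{\pi^2\kappa}\Big)^{1/\gamma},\quad&\delta(\beta)&=\frac{\gamma}{\gamma-1}\,\frac{\ln\beta}{\pi\Lambda(\beta)}&&\text{if }\gamma>1.\end{aligned}\tag{1.5}$$

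## 2. Finite-horizon problems

After subtraction of $(y^\diamond,u^\diamond)$, the linear terms of the cost cancel up to a quantity independent of the control [5, Section 4.2]. In the proofs, we therefore assume that $f^\diamond$, $g^\diamond$, $h^\diamond$, $y^\diamond$, $u^\diamond$, $p^\diamond$ vanish. Then $\bar y(t)=S(t)y_0$ and $\bar u=-B^*\Pi\bar y$.

Let $\dot y=Ay+Bu$ and set $v=u+B^*\Pi y$, so that $\dot y=A_\pi y+Bv$. The Riccati equation gives
$$\int_0^T\|Cy\|^2+\|u\|^2\,dt=\langle\Pi y(0),y(0)\rangle-\langle\Pi y(T),y(T)\rangle+\int_0^T\|v\|^2dt.\tag{2.1}$$
Each step of the method thus minimizes $\|v\|_{L^2(0,T)}^2+\langle(Q-\Pi)y(T),y(T)\rangle$. For $\varphi\in Y$ and $s>0$, we set
$$g_\varphi(s)=B^*S(s)^*\varphi.$$
The unique solution satisfies
$$v(t)=-g_\varphi(T-t),\qquad\varphi=(Q-\Pi)y(T).\tag{2.2}$$

**Lemma 2.1.** *Let $y$, $v$, $\varphi$ be given by (2.2), and let $x=S(T)y(0)$. Then*
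$$\|v\|_{L^2(0,T)}^2+\langle(Q-\Pi)y(T),y(T)\rangle=\langle\varphi,x\rangle.\tag{2.3}$$
*If $Q\in\mathcal Q_\beta$, then*
$$\|g_\varphi\|_{L^2(0,T)}^2+\beta^{-1}\|\varphi\|^2\le M\big(|\langle\varphi,x\rangle|+\|x\|^2\big).\tag{2.4}$$

*Proof.* Let $\eta(t)=\int_0^tS(t-s)Bv(s)\,ds$. We have $y(T)=x+\eta(T)$ and $\langle\varphi,\eta(T)\rangle=-\|v\|^2$, which proves (2.3).

Set $w=v-B^*\Pi\eta$. By (2.1) and (1.4),
$$\|v\|^2-\langle\Pi\eta(T),\eta(T)\rangle=\|C\eta\|_{L^2}^2+\|w\|_{L^2}^2\ge\|v\|^2/M.$$
Since $\|\eta(T)\|\le M\|v\|$, identity (2.3) and Young's inequality yield
$$\|v\|^2+\langle Qy(T),y(T)\rangle\le M\big(|\langle\varphi,x\rangle|+\|x\|^2\big).$$
Moreover, $Q^2\le\beta Q$, so that $\beta^{-1}\|\varphi\|^2\le2\langle Qy(T),y(T)\rangle+M(\|x\|^2+\|v\|^2)$. Estimate (2.4) follows. ∎

The lemma suggests the following pair of dual norms on $Y$:
$$\|\varphi\|_\beta^2=\|g_\varphi\|_{L^2(0,\infty)}^2+\beta^{-1}\|\varphi\|^2,\qquad\|x\|_\beta^*=\sup\{\langle\varphi,x\rangle\,|\,\|\varphi\|_\beta\le1\}.$$
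By (1.3), $\|x\|/M\le\|x\|_\beta^*\le\sqrt\beta\,\|x\|$.

## 3. Decay estimates for the adjoint equation

A function $\Delta_0\colon[3,\infty)\to[1,\infty)$ is called a *delay* if there exists $M$ such that, for all $\beta$ and $\varphi$,
$$\|g_\varphi(s)\|\le Me^{-\lambda(s-\Delta_0(\beta))}\|\varphi\|_\beta\qquad\text{for all }s\ge\Delta_0(\beta).\tag{3.1}$$
Any function larger than a delay is again a delay. The goal of this section is the following theorem.

**Theorem 3.1.** *Under (S0), there is a constant delay. Under (S1), there is a delay with $\Delta_0=\delta+O(1)$ if $\gamma=1$, and $\Delta_0=(1+o(1))\delta$ if $\gamma>1$, as $\beta\to\infty$.*

### 3.1. An estimate with a free cut-off frequency

**Lemma 3.2.** *Assume that $\mathcal N$ grows at most polynomially. There exist $\Lambda_0$ and $M$ such that, for all $\Lambda\ge\Lambda_0$ and all $\beta$, inequality (3.1) holds with*
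$$\Delta_0=\frac{\ln\beta}{\pi\Lambda}+2\sum_{\mu_k<\Lambda}\sqrt{\mu_k^{-2}-\Lambda^{-2}}+M\Big(1+\frac{\ln\beta}{\Lambda^{3/2}}+\sum_{\mu_k<\Lambda}\mu_k^{-3}\Big).\tag{3.2}$$

*Proof.* Let $\|\varphi\|_\beta\le1$. All constants below are independent of $\Lambda$, which is taken large enough.

*Step 1: passage to the open loop.* Set $R_0(z)=(-z-A)^{-1}$ and $R_\pi(z)=(-z-A_\pi^*)^{-1}$. Define $H_0(z)=B^*R_0(z)\varphi$ and $H(z)=B^*R_\pi(z)\varphi$. The resolvent identity gives
$$H_0=(I+B^*R_0\Pi B)H,\qquad H=(I-B^*R_\pi\Pi B)H_0.\tag{3.3}$$
On the imaginary axis, $H$ is the Fourier transform of $g_\varphi$, and $\frac z{z+1}R_0(z)$ is bounded in $\mathcal L(Y,V)$. Hence
$$\int_{\mathbb R}\Big\|\frac{i\omega}{i\omega+1}H_0(i\omega)\Big\|^2d\omega\le M.\tag{3.4}$$
The spectral expansion $H_0(z)=\sum_\mu B^*P_\mu\varphi/(\mu-z)$ involves only visible eigenvalues. It yields
$$\|H_0(z)\|\le M\sqrt\beta\,\sup_{\mu\text{ visible}}\frac{(1+|\mu|)^{1/2}}{|\mu-z|}.\tag{3.5}$$

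*Step 2: a domain bounded by a hyperbola.* Choose $x_0\in[\Lambda-2,\Lambda-1]$ at distance at least $1/(2\mathcal N(\Lambda)+2)$ from every visible eigenvalue. Write $x_0=\Lambda\sin\theta$ with $\theta\in(0,\frac\pi2)$. Then $\cos\theta\ge\Lambda^{-1/2}$ and $\frac\pi2-\theta\le\pi\Lambda^{-1/2}$.

The domain $\mathcal D=\{\Lambda\sin w\,|\,0<\operatorname{Re}w<\theta\}$ is bounded by the imaginary axis and by the curve
$$\mathcal H=\{\Lambda(\sin\theta\cosh t+i\cos\theta\sinh t)\,|\,t\in\mathbb R\}.$$
Points on or to the right of $\mathcal H$ satisfy $\operatorname{Re}z\ge x_0$ and $|\arg z|\le\frac\pi2-\theta$. Thus $\Gamma\subset\mathcal D$.

For $z\in\mathcal H$, we have $0\le\operatorname{Re}z-x_0\le|\operatorname{Im}z|/\cos\theta$. It follows that $|\mu-x_0|\le3\sqrt\Lambda\,|\mu-z|$ for every real $\mu$. By (3.5),
$$\|H_0(z)\|\le Me^{\sigma\theta}\ \text{ on }\mathcal H,\qquad\text{where }\sigma:=\frac1\theta\ln\big(\sqrt\beta\,\Lambda\,(\mathcal N(\Lambda)+1)\big).\tag{3.6}$$

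*Step 3: maximum principle.* The function $\psi(z)=z/\sqrt{\Lambda^2-z^2}=\tan\arcsin(z/\Lambda)$ maps $\{\operatorname{Re}z>0\}\setminus[\Lambda,\infty)$ conformally onto the right half-plane. Define
$$\Theta_k(z)=\frac{\psi(\mu_k)-\psi(z)}{\psi(\mu_k)+\psi(z)},\qquad\Theta(z)=e^{-\sigma\arcsin(z/\Lambda)}\prod_{\mu_k<\Lambda}\Theta_k(z),$$
$$\Phi(z)=\frac z{z+1}\,\Theta(z)H_0(z).$$
All factors of $\Theta$ have modulus at most one in $\mathcal D$ and modulus one on the imaginary axis. On $\mathcal H$, we have $|\Theta|\le e^{-\sigma\theta}$.

The poles of $H_0$ in $\overline{\mathcal D}$ are simple and are cancelled in $\Phi$. Thus $\Phi$ is holomorphic in $\mathcal D$ and continuous on $\overline{\mathcal D}$, and it is bounded by (3.5).

Let $\mathcal P$ be the Poisson integral of $\|\Phi(i\,\cdot)\|^2$ in the right half-plane. By (3.4), $0\le\mathcal P(z)\le M/\operatorname{Re}z$. The bounded subharmonic function $\|\Phi\|^2-\mathcal P$ vanishes on the imaginary axis, and by (3.6) it is at most $M$ on $\mathcal H$. The Phragmén–Lindelöf principle gives
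$$\|\Phi(z)\|^2\le M(1+1/\operatorname{Re}z)\qquad\text{in }\mathcal D.\tag{3.7}$$

*Step 4: lower bound for $|\Theta|$ on $\Gamma$.* The Schwarz–Pick lemma, applied to $\psi^{-1}$, and a direct computation give
$$|\Theta_k(z)|\ge\Big|\frac{\mu_k-z}{\mu_k+z}\Big|,\qquad\frac{\Theta_k'(z)}{\Theta_k(z)}=-\frac{2\mu_k\sqrt{\Lambda^2-\mu_k^2}}{(\mu_k^2-z^2)\sqrt{\Lambda^2-z^2}}.\tag{3.8}$$
Since $\vartheta>\pi/4$, the number $m^2=\sup_{z\in\Gamma}\operatorname{Re}(z^2)$ is finite. By the first relation in (3.8), the finitely many factors with $\mu_k\le2m$ are bounded below on $\Gamma$.

For the other factors, we integrate the logarithmic derivative along the horizontal segment from $i\operatorname{Im}z$ to $z\in\Gamma$. At every point $\zeta$ of this segment, $|r^2-\zeta^2|\ge r^2-m^2$ for all $r>m$. Therefore
$$-\ln|\Theta(z)|\le M+\frac{\operatorname{Re}z}{\sqrt{1-m^2/\Lambda^2}}\bigg(\frac\sigma\Lambda+\sum_{2m<\mu_k<\Lambda}\frac{2\sqrt{\mu_k^{-2}-\Lambda^{-2}}}{1-m^2/\mu_k^2}\bigg).$$
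We have $\sigma\le(\frac1\pi+M\Lambda^{-1/2})\ln\beta+M\ln\Lambda$. If the constant in (3.2) is large enough, the right-hand side above is thus at most $M+(\Delta_0-1)\operatorname{Re}z$.

*Step 5: conclusion.* By (3.3), (3.7), and Step 4, $\|H(z)\|\le Me^{(\Delta_0-1)\operatorname{Re}z}$ on $\Gamma$. With a suitable orientation, $g_\varphi(s)=\frac1{2\pi i}\int_\Gamma e^{-zs}H(z)\,dz$. For $s\ge\Delta_0$, we obtain
$$\|g_\varphi(s)\|\le M\int_0^\infty e^{-(s-\Delta_0+1)(\lambda+r\cos\vartheta)}dr\le Me^{-\lambda(s-\Delta_0)}.\qquad∎$$

### 3.2. Choice of the cut-off frequency

*Proof of Theorem 3.1.* Under (S0), we have $\mathcal N(r)\le Mr$, and (3.2) is bounded for $\Lambda=\Lambda_0+\ln\beta$.

Under (S1), we take $\Lambda=\max(\Lambda_0,\Lambda(\beta))$. If $\gamma=1$, a summation by parts gives $2\sum_{\mu_k<\Lambda}\mu_k^{-1}\le2\kappa\ln\Lambda+M$, and the other terms of (3.2) are bounded.

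If $\gamma>1$, the last term of (3.2) is $o(\Lambda^{\gamma-1})$, and
$$2\sum_{\mu_k<\Lambda}\sqrt{\mu_k^{-2}-\Lambda^{-2}}=\int_0^\Lambda\frac{2\mathcal N(r)\,dr}{r^2\sqrt{1-r^2/\Lambda^2}}\le(2\kappa c_{\gamma-2}+o(1))\Lambda^{\gamma-1}.$$
Wallis' identity $(\gamma-1)c_{\gamma-2}c_{\gamma-1}=\pi/2$ and (1.5) show that, for large $\beta$,
$$2\kappa c_{\gamma-2}\Lambda^{\gamma-1}=\frac{\ln\beta}{(\gamma-1)\pi\Lambda}.$$
Adding the first term of (3.2), we obtain $\delta(\beta)$. ∎

### 3.3. Estimate of the whole adjoint state

We first control the interaction between neighbouring eigenvalues.

**Lemma 3.3.** *Assume (S2). For $L\ge2$, $\eta\in(0,2]$, and $\mu_k\le L$,*
$$\sum_{j\ne k,\ \mu_j\le L}\ln^+\frac{\eta L}{|\mu_j-\mu_k|}\le M\big(\eta L^\gamma+L^{\gamma'}\ln L\big).\tag{3.9}$$
*In particular,*
$$\sum_{j\ne k,\ \mu_j\le L}\ln\Big|\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\Big|\le ML^\gamma.\tag{3.10}$$

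*Proof.* The sum in (3.9) equals $\int_0^{\eta L}n(t)\,dt/t$, where $n(t)$ counts the indices $j\ne k$ with $\mu_j\le L$ and $|\mu_j-\mu_k|\le t$. By (S2), $n(t)=0$ for $t<L^{-q}/M$, and $n(t)\le M(tL^{\gamma-1}+L^{\gamma'})$ for $t\le2L$. This proves (3.9). Taking $\eta=2$ gives (3.10). ∎

**Proposition 3.4.** *Assume (S3). There is a function $\Delta_1$ with $0\le\Delta_1(\beta)\le\delta(\beta)+M(\ln\beta)^{1-1/\gamma}$ such that $\|S(\Delta_1(\beta))^*\varphi\|\le M\|\varphi\|_\beta$.*

*Proof.* Under (S3), all eigenvalues are simple and visible. Let $\|\varphi\|_\beta\le1$. We use the notation of Lemma 3.2, with $\Lambda=\max(\Lambda_0,\Lambda(\beta))$. Note that $\sigma+\ln\beta\le M\Lambda^\gamma$.

If $\mu_k<x_0$, we evaluate (3.7) at $z=\mu_k$. With the first relation in (3.8), we obtain
$$b_k\|P_{\mu_k}\varphi\|\le M\mu_k\,e^{\pi\sigma\mu_k/(2\Lambda)}\prod_{j\ne k,\ \mu_j<\Lambda}\Big|\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\Big|.$$
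By (3.10), the factors with $\mu_j\le2\mu_k$ contribute at most $\exp(M\mu_k^\gamma)$. The logarithm of any other factor is at most $2\mu_k/\mu_j+(\mu_k/\mu_j)^3$. The cubes sum to at most $M\mu_k\Lambda^{\gamma-1}$, because $\mathcal N(r)\le Mr\Lambda^{\gamma-1}$ for $r\le\Lambda$. Using the lower bound on $b_k$, we arrive at
$$\|P_{\mu_k}\varphi\|\le Me^{\mu_k(\Delta_1-1)},\qquad\Delta_1:=2\sum_{\mu_j<\Lambda}\mu_j^{-1}+M\Lambda^{\gamma-1}.$$
For $\mu_k>x_0$, the same bound follows from $\|\varphi\|\le\sqrt\beta$, after increasing $M$. The function $\Delta_1$ has the announced size. With $P_+=\sum_kP_{\mu_k}$, we deduce that $\|e^{\Delta_1A}P_+\varphi\|\le M$.

The function $p=S(\cdot)^*\varphi$ solves $\dot p=Ap-\Pi Bg_\varphi$, and $\|g_\varphi\|_{L^2}\le1$. Since $A$ is exponentially stable on $P_+Y$,
$$\|P_+p(\Delta_1)\|+\|P_+p\|_{L^2(\Delta_1,\Delta_1+1;V)}\le M.$$
The component $p_-=p-P_+p$ solves a finite-dimensional equation. Its source term and its output $B^*p_-=g_\varphi-B^*P_+p$ are bounded in $L^2(\Delta_1,\Delta_1+1)$. This system is observable by (S3) and the Hautus test. Hence $\|p_-(\Delta_1)\|\le M$, which concludes the proof. ∎

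## 4. Error estimate for the RHC algorithm

For $y\in Y$, we set
$$\|y\|_{\mathcal R}=\sup\big\{\langle\varphi,y\rangle\ \big|\ \|g_\varphi(s)\|\le e^{-\lambda s}\text{ for all }s>0\big\}\in[0,\infty].$$
If $y=\int_0^\infty S(s)Bw(s)\,ds$, then $\|y\|_{\mathcal R}\le\int_0^\infty e^{-\lambda s}\|w(s)\|\,ds$. This covers all states reachable from the origin. With a constant $w$, it also covers all steady states. If $Bw\in Y$ for some $w\in U$, then $\|Bw\|_{\mathcal R}\le\|w\|$. The error is measured by
$$\mathrm{Err}=\max\big(\|y_{RH}-\bar y\|_{W(0,\infty)},\ \|u_{RH}-\bar u\|_{L^2(0,\infty;U)},\ \|u_{RH}-\bar u\|_{L^\infty(0,\infty;U)}\big).$$

**Theorem 4.1.** *Assume (S0) or (S1). There exist $M$ and a function $\Delta$ such that, for all $\beta\ge3$, $Q\in\mathcal Q_\beta$, $\tau>0$, and $T\ge\tau+\Delta(\beta)$, the RHC method is exponentially stable on $Y$ and*
$$\mathrm{Err}\le Me^{-\lambda(T-\tau-\Delta(\beta))}e^{-\lambda(T-\Delta(\beta))}\,\|y_0-y^\diamond\|_{\mathcal R}.\tag{4.1}$$
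*Under (S0), $\Delta$ is constant. Under (S1), $\Delta=\delta+O(1)$ if $\gamma=1$, and $\Delta=(1+o(1))\delta$ if $\gamma>1$.*

*Under (S3), the same statement holds with $\|y_0-y^\diamond\|_Y$ in place of $\|y_0-y^\diamond\|_{\mathcal R}$, for a function $\Delta=\delta+O((\ln\beta)^{1-1/\gamma})$.*

**Remark 4.2.** For $\gamma=1$, the factor $\|Q-\Pi\|$ of (1.1), which can be of order $\beta$, is replaced by $e^{2\lambda\Delta(\beta)}\le M(\ln\beta)^{4\kappa\lambda}$. The first part of the theorem requires no spectral gap, no controllability, and no restriction on $U$.

*Proof of Theorem 4.1.* Let $\Delta_0=\Delta_0(\beta)$ be a delay. We set $\Delta=\Delta_0+T_0$, with a constant $T_0$ to be fixed, and $\varepsilon=e^{-\lambda(T-\Delta_0)}$. Let $y_n=y_{RH}(n\tau)$ and $v=u_{RH}+B^*\Pi y_{RH}$.

*Step 1: one iteration.* Let $\varphi$ be given by (2.2) for the initial state $y_n$. If $T_0$ is large enough, (3.1) yields $\|g_\varphi\|^2_{L^2(T,\infty)}\le\frac12\|\varphi\|_\beta^2$. With $x=S(T)y_n$, estimate (2.4) then implies
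$$\|\varphi\|_\beta^2\le M\big(\|\varphi\|_\beta\|x\|_\beta^*+(\|x\|_\beta^*)^2\big).$$
Thus $\|\varphi\|_\beta\le M\|x\|_\beta^*$. Since $T-\tau\ge\Delta_0$, a second application of (3.1) gives
$$\|v(n\tau+t)\|\le M\varepsilon e^{\lambda t}\|S(T)y_n\|_\beta^*,\qquad0\le t<\tau.\tag{4.2}$$

*Step 2: accumulation of the errors.* Let $K_0$ be such that
$$\|S(s)y_0\|_\beta^*\le K_0e^{-\lambda(s-\Delta_0)}\quad\text{for all }s\ge\Delta_0,\tag{4.3}$$
and set
$$a_n=K_0e^{-\lambda n\tau}+\int_0^{n\tau}e^{-\lambda(n\tau-s)}\|v(s)\|\,ds.$$
The dual form of (3.1) reads $\|S(s)Bw\|_\beta^*\le Me^{-\lambda(s-\Delta_0)}\|w\|$ for $s\ge\Delta_0$. By Duhamel's formula, $\|S(T)y_n\|_\beta^*\le M\varepsilon a_n$. With (4.2), we obtain
$$\|v(n\tau+t)\|\le M_1\varepsilon^2e^{\lambda t}a_n,$$
where $M_1$ does not depend on $T_0$.

We increase $T_0$ so that $M_1e^{-2\lambda T_0}\le\lambda/2$. Since $\varepsilon e^{\lambda\tau}\le e^{-\lambda T_0}$,
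$$a_{n+1}\le e^{-\lambda\tau}\big(1+M_1\tau\varepsilon^2e^{2\lambda\tau}\big)a_n\le e^{-\lambda\tau/2}a_n.$$
It follows that
$$\|v(n\tau+t)\|\le M_1K_0\,\varepsilon^2e^{\lambda t}e^{-\lambda n\tau/2}.\tag{4.4}$$
We have $(e^{2\lambda\tau}-1)/(1-e^{-\lambda\tau})\le2e^{2\lambda\tau}$. The $L^2$- and $L^\infty$-norms of $v$ are therefore at most $MK_0\varepsilon^2e^{\lambda\tau}$.

The difference $e=y_{RH}-\bar y$ solves $\dot e=A_\pi e+Bv$, $e(0)=0$, and $u_{RH}-\bar u=v-B^*\Pi e$. By (1.3), $\mathrm{Err}\le MK_0\varepsilon^2e^{\lambda\tau}$.

*Step 3: choice of $K_0$.* We take $\Delta_0$ from Theorem 3.1. For every $y_0\in Y$, (4.3) holds with $K_0=M\sqrt\beta\|y_0\|$. Then (4.4) proves exponential stability, with rate $\lambda/2$.

Next, $g_{S(s)^*\varphi}=g_\varphi(s+\cdot)$. By (3.1), inequality (4.3) thus also holds with $K_0=M\|y_0\|_{\mathcal R}$. This proves (4.1).

Under (S3), we replace $\Delta_0$ by $\max(\Delta_0,\Delta_1)$. Proposition 3.4 gives $\|S(s)y_0\|_\beta^*\le M\|S(s-\Delta_1)y_0\|$ for $s\ge\Delta_1$. Hence (4.3) holds with $K_0=M\|y_0\|$. ∎

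## 5. Short prediction horizons

In this section, $U=\mathbb R$, the operator $B$ is identified with an element $b\in V^*$, and $\tau>0$ is fixed. We denote by $\mathcal M\in\mathcal L(Y)$ the map $y_0-y^\diamond\mapsto y_{RH}(\tau)-y^\diamond$.

**Theorem 5.1.** *Let $\beta_n\to\infty$ and $T_n\ge\tau$. Assume one of the following:*

- *(a) $\sum_k1/\mu_k=\infty$, and $(T_n)$ is bounded;*
- *(b) (S2) holds with $\gamma=1$, and $\delta(\beta_n)-T_n\to\infty$;*
- *(c) (S2) holds with $\gamma>1$, and $\limsup T_n/\delta(\beta_n)<1$.*

*Then the RHC method with horizon $T_n$ has the following properties.*

1. *For every $\rho>1$ and all large $n$, there is $Q_n\in\mathcal Q_{\beta_n}$ for which $\mathcal M$ has a real eigenvalue larger than $\rho$. One can take $Q_n-\Pi$ positive semi-definite and of rank one.*
2. *If $b\in Y$ and $y_0=y^\diamond+b$, then $\|u_{RH}-\bar u\|_{L^\infty(0,\tau)}\to\infty$ for every sequence of penalties $Q_n\ge\beta_nI$.*

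Theorems 4.1 and 5.1 immediately give the answer to our question.

**Corollary 5.2.** *Let $U=\mathbb R$. The function $T^*$ is bounded if and only if $\sum_k1/\mu_k<\infty$. Under (S2), as $\beta\to\infty$,*
$$T^*(\beta)=2\kappa\ln\ln\beta+O(1)\qquad\text{if }\gamma=1,$$
$$T^*(\beta)\sim\frac{\gamma}{\pi(\gamma-1)}\Big(\frac{\pi^2\kappa}{c_{\gamma-1}}\Big)^{1/\gamma}(\ln\beta)^{1-1/\gamma}\qquad\text{if }\gamma>1.$$

**Remark 5.3.** The threshold is not an artefact of specially designed penalties. Assume (S2), let $b\in Y$, and take $Q=\beta I$ and $y_0=y^\diamond+b$. Since $\|b\|_{\mathcal R}\le1$, the $L^\infty$-error of the control tends to zero when $T-\Delta(\beta)\to\infty$. It tends to infinity in cases (b) and (c). We do not claim that $Q=\beta I$ is destabilizing.

### 5.1. Selection of eigenvalues

For a finite set of indices $J$ and for $R>0$, we define
$$E(J)=\sum_{k\in J}\frac{\sqrt{2\mu_k}}{b_k}\prod_{j\in J\setminus\{k\}}\Big|\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\Big|,\qquad d_R(J)=\sum_{k\in J}\frac{2\mu_k}{(\mu_k+R)^2}.$$

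**Lemma 5.4.** *In each case of Theorem 5.1, there are finite sets $J_n$ such that $E(J_n)/\sqrt{\beta_n}\to0$ and $d_R(J_n)-T_n\to\infty$ for every $R>0$.*

*Proof. Case (a).* Take $J_n=\{1,\dots,k_n\}$, with $k_n\to\infty$ slowly enough.

*Case (b).* Let $J=\{k\,|\,\mu_k\le L\}$. By (3.10) and (S2), $E(J)\le e^{M_2L}$ for $L\ge2$ and some constant $M_2$. We take $L=\ln\beta_n/(4M_2)$. Then $E(J_n)\le\beta_n^{1/4}$ and
$$d_R(J_n)\ge2\sum_{\mu_k\le L}\mu_k^{-1}-4R\sum_k\mu_k^{-2}\ge\delta(\beta_n)-M(1+R).$$

*Case (c).* We consider the density
$$\nu(x)=\frac{\kappa\gamma}{c_{\gamma-1}}\int_0^{\min(x,1)}\frac{r^{\gamma-1}\,dr}{\sqrt{x^2-r^2}},\qquad x>0.$$
It satisfies $\nu(x)\le\kappa\gamma x^{\gamma-1}$, with equality for $x\le1$. For $z\notin\mathbb R$ or $z=0$, we have
$$\int_r^\infty\frac{2x\,dx}{(x^2-z^2)\sqrt{x^2-r^2}}=\frac\pi{\sqrt{r^2-z^2}}.$$
Integrating horizontally from the imaginary axis, we find for $\operatorname{Re}z>0$, $z\notin\mathbb R$, that
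$$\int_r^\infty\ln\Big|\frac{x+z}{x-z}\Big|\frac{dx}{\sqrt{x^2-r^2}}=\pi\operatorname{Re}\arcsin\frac zr\le\frac{\pi^2}2.$$
By Fatou's lemma, the inequality extends to real $z>0$. Fubini's theorem now gives
$$\sup_{z>0}\int_0^\infty\ln\Big|\frac{x+z}{x-z}\Big|\nu(x)\,dx\le\frac{\pi^2\kappa}{2c_{\gamma-1}},\qquad\int_0^\infty\frac{2\nu(x)}x\,dx=\frac{\pi\kappa\gamma}{(\gamma-1)c_{\gamma-1}}.\tag{5.1}$$

Fix $K>1$. There are sets $J(L)\subset\{k\,|\,\mu_k/L\in[1/K,K]\}$ such that the measures with mass $L^{-\gamma}$ at each point $\mu_k/L$, $k\in J(L)$, converge weakly to $\nu\mathbf 1_{[1/K,K]}\,dx$ as $L\to\infty$. Indeed, cut $[1/K,K]$ into equal intervals. In each interval $I$, select $\lfloor L^\gamma\int_I\nu\rfloor$ of the points $\mu_k/L$, or all of them if there are fewer. By (S2) and $\nu(x)\le\kappa\gamma x^{\gamma-1}$, the deficit is $o(L^\gamma)$. It remains to refine the partition slowly as $L\to\infty$.

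For $\eta\in(0,1)$, we write
$$\ln\Big|\frac{x+z}{x-z}\Big|=\ln\frac{x+z}{\max(|x-z|,\eta)}+\ln^+\frac\eta{|x-z|}.$$
The first kernel is continuous on $[1/K,K]^2$, so its discrete potentials converge uniformly. By (3.9), the second kernel contributes at most $M\eta K^{\gamma-1}L^\gamma+o(L^\gamma)$ to the logarithm of each product in $E(J(L))$. The remaining factors in $E(J(L))$ grow polynomially. Letting $L\to\infty$ and then $\eta\to0$, we obtain
$$\limsup_{L\to\infty}\frac{\ln E(J(L))}{L^\gamma}\le\frac{\pi^2\kappa}{2c_{\gamma-1}},\qquad\lim_{L\to\infty}\frac{d_R(J(L))}{L^{\gamma-1}}=\int_{1/K}^K\frac{2\nu(x)}x\,dx.$$

Take $J_n=J(t\Lambda(\beta_n))$ with $t\in(0,1)$. By (1.5), $E(J_n)\le\beta_n^{t^\gamma/2+o(1)}$. By (1.5) and (5.1), the limit of $d_R(J_n)/\delta(\beta_n)$ is independent of $R$, and it tends to $1$ as $t\to1$ and $K\to\infty$. We choose $t$ and $K$ so that it exceeds $\limsup T_n/\delta(\beta_n)$. ∎

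### 5.2. Controls with a very small final state

For $f\in L^2(0,\infty)$, let $\mathcal Ef=\int_0^\infty S(s)b\,f(s)\,ds$. The operator $\mathcal E$ is the adjoint of $\varphi\mapsto g_\varphi$. All functions are extended by zero to $\mathbb R$. The next lemma makes precise the delay effect described in the introduction.

**Lemma 5.5.** *Under the assumptions of Theorem 5.1, let $\|f_n\|_{L^2}^2+\beta_n\|\mathcal Ef_n\|^2$ be bounded. Then $f_n(T_n+\cdot)\rightharpoonup0$ in $L^2(\mathbb R)$.*

*Proof. Step 1: passage to the open loop.* For $s\in\mathbb R$, set
$$x_n(s)=\int_0^\infty S(r)b\,f_n(s+r)\,dr,\qquad\tilde f_n=f_n-B^*\Pi x_n.$$
The map $f_n\mapsto\tilde f_n$ is the identity minus a convolution with an exponentially decaying integrable kernel. It is bounded on $L^2(\mathbb R)$ and commutes with translations. Its symbol is real-analytic and tends to $1$ at infinity, so the map is injective. It therefore suffices to prove that $\tilde f_n(T_n+\cdot)\rightharpoonup0$.

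For $s<0$, we have $x_n(s)=S(-s)\mathcal Ef_n$. Hence $\|\tilde f_n\|_{L^2(-\infty,0)}\to0$.

The function $x_n$ is bounded and solves $-\dot x_n=Ax_n+b\tilde f_n$. Let $e_k$ be a unit eigenvector for $\mu_k$ with $B^*e_k=b_k$. Testing the equation with $e^{-\mu_ks}e_k$, we obtain
$$b_k\int_0^\infty e^{-\mu_ks}\tilde f_n(s)\,ds=\langle\mathcal Ef_n,e_k\rangle.\tag{5.2}$$

*Step 2: orthogonal decomposition.* On $(0,\infty)$, write $\tilde f_n=f_n^{(1)}+f_n^{(2)}$, where $f_n^{(1)}$ is the orthogonal projection of $\tilde f_n$ onto the span of $(e^{-\mu_ks})_{k\in J_n}$. By the classical formula for Cauchy determinants, the biorthogonal basis of this span has norms
$$\sqrt{2\mu_k}\prod_{j\in J_n\setminus\{k\}}\Big|\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\Big|.$$
With (5.2) and Lemma 5.4, we get $\|f_n^{(1)}\|\le E(J_n)\|\mathcal Ef_n\|\to0$.

*Step 3: the Blaschke product as a delay.* The Laplace transform $F_n$ of $f_n^{(2)}$ is bounded in the Hardy space $H^2$ of the right half-plane, and it vanishes at $\mu_k$ for $k\in J_n$. Division by the Blaschke product preserves the $H^2$-norm. Moreover,
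$$\Big|\frac{\mu-z}{\mu+z}\Big|^2=1-\frac{4\mu\operatorname{Re}z}{|\mu+z|^2}\le\exp\Big(-\frac{4\mu\operatorname{Re}z}{|\mu+z|^2}\Big).$$
For $|z|\le R$ and $\operatorname{Re}z>0$, it follows that
$$|e^{zT_n}F_n(z)|\le M(\operatorname{Re}z)^{-1/2}\exp\big(-(d_R(J_n)-T_n)\operatorname{Re}z\big).$$
Let $P$ be a polynomial. By Cauchy's theorem, $\int_{-iR}^{iR}e^{zT_n}F_n(z)P(z)\,dz$ equals the integral over the right half-circle of radius $R$. The latter tends to zero, by Lemma 5.4 and dominated convergence.

The function $\omega\mapsto e^{i\omega T_n}F_n(i\omega)$ is the Fourier transform of $f_n^{(2)}(T_n+\cdot)$. Truncated polynomials span a dense subspace of $L^2(\mathbb R)$. Thus $f_n^{(2)}(T_n+\cdot)\rightharpoonup0$. ∎

### 5.3. Instability

*Proof of Theorem 5.1. Step 1: approximation of a prescribed profile.* Let
$$\chi=\tau^{-1/2}\big(\mathbf 1_{(-\tau,0)}-4\rho\,\mathbf 1_{(0,\tau)}\big),\qquad\chi_n=\chi(\cdot-T_n)\in L^2(0,\infty).$$
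Let $\varphi_n$ minimize $\|g_\varphi-\chi_n\|_{L^2}^2+\beta_n^{-1}\|\varphi\|^2$, and set $f_n=\chi_n-g_{\varphi_n}$. The optimality condition is $\varphi_n=\beta_n\mathcal Ef_n$. The minimal value is therefore
$$\|f_n\|^2+\beta_n\|\mathcal Ef_n\|^2=\langle f_n,\chi_n\rangle=\langle f_n(T_n+\cdot),\chi\rangle.$$
It is at most $\|\chi\|^2$, so it tends to zero by Lemma 5.5. We have shown that
$$\|g_{\varphi_n}-\chi_n\|_{L^2(0,\infty)}\to0,\qquad\|\varphi_n\|^2=o(\beta_n).\tag{5.3}$$

*Step 2: proof of the first statement.* Let $Q_n=\Pi+\langle\varphi_n,\cdot\rangle\varphi_n$. By (5.3), $Q_n\in\mathcal Q_{\beta_n}$ for large $n$. We write $g=g_{\varphi_n}$ and $T=T_n$. Solving (2.2), we find
$$\mathcal My=S(\tau)y-\frac{\langle\varphi_n,S(T)y\rangle}{1+\|g\|_{L^2(0,T)}^2}\,\xi,\qquad\xi=\int_0^\tau S(\tau-t)b\,g(T-t)\,dt.$$
For $\zeta>1$, let $y_\zeta=(\zeta-S(\tau))^{-1}\xi=\sum_{j\ge1}\zeta^{-j}S((j-1)\tau)\xi$, and set
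$$\begin{aligned}\Xi_n(\zeta)&=1+\|g\|_{L^2(0,T)}^2+\langle\varphi_n,S(T)y_\zeta\rangle\\&=1+\int_0^Tg(s)^2\,ds+\sum_{j\ge1}\zeta^{-j}\int_{T-\tau}^Tg(s)g(s+j\tau)\,ds.\end{aligned}$$
If $\Xi_n(\zeta)=0$, then $y_\zeta\ne0$ and $\mathcal My_\zeta=\zeta y_\zeta$.

By (5.3), $\Xi_n(\zeta)\to2-4\rho/\zeta$ for every $\zeta>1$. For large $n$, we thus have $\Xi_n(\rho)<0<\Xi_n(4\rho)$. Hence $\mathcal M$ has an eigenvalue in $(\rho,4\rho)$.

*Step 3: proof of the second statement.* Let $(y_n,v_n)$ solve the problem with horizon $T_n$, penalty $Q_n\ge\beta_nI$, and initial state $b$. The function $u_{RH}-\bar u$ is continuous at $0$, with value $v_n(0)$. By (2.2) and (2.3),
$$-v_n(0)=\|v_n\|_{L^2(0,T_n)}^2+\langle(Q_n-\Pi)y_n(T_n),y_n(T_n)\rangle.$$
Suppose that this quantity is bounded along a subsequence. Then so are $\|v_n\|$ and $\beta_n\|y_n(T_n)\|^2$.

Let $w_n(s)=v_n(T_n-s)$ on $(0,T_n)$, let $\chi_0(s)=e^{-s}\mathbf 1_{s>0}$, and set $f_n=\chi_0*w_n+\chi_0(\cdot-T_n)$. The semigroup property gives
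$$\mathcal Ef_n=\int_0^\infty e^{-s}S(s)y_n(T_n)\,ds.$$
Lemma 5.5 thus applies to $f_n$. Consequently, any weak limit point $w\in L^2(\mathbb R)$ of $w_n(T_n+\cdot)$ satisfies $\chi_0*w+\chi_0=0$. Its Fourier transform is then identically $-1$, which is impossible. ∎

## 6. Application to the heat equation

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain or a box, with $Y=L^2(\Omega)$ and $V=H_0^1(\Omega)$. Let $A$ be the Dirichlet Laplacian plus a real constant, and let $B$, $C$ be any operators satisfying (A2) and (A3).

For $d=1$, condition (S0) holds. For $d\ge2$, Weyl's law with remainder (see [17] and [8]) gives (S1) with
$$\gamma=\frac d2,\qquad\kappa=\frac{\omega_d|\Omega|}{(2\pi)^d},$$
where $\omega_d$ is the volume of the unit ball. Thus Theorem 4.1 applies, with
$$\delta(\beta)=\frac{|\Omega|}{2\pi}\ln\ln\beta\quad(d=2),\qquad\delta(\beta)=\frac3\pi\Big(\frac{|\Omega|}{6c_{1/2}}\Big)^{2/3}(\ln\beta)^{1/3}\quad(d=3),$$
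where $c_{1/2}=1.198\ldots$

For the sharpness, let $d\ge2$, $\Omega=\prod_i(0,L_i)$, $C=I$, $U=\mathbb R$, and $b(x)=x_1\cdots x_d$. Assume that, for some $q'$,
$$\Big|\sum_im_iL_i^{-2}\Big|\ge|m|^{-q'}/M\qquad\text{for all }m\in\mathbb Z^d\setminus\{0\}.$$
This holds for almost all side lengths, by the Borel–Cantelli lemma. It also holds when the numbers $L_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$, by Liouville's inequality.

Up to an additive constant, the eigenvalues are $\pi^2\sum_in_i^2/L_i^2$. They are therefore simple and have polynomial gaps. The corresponding Fourier coefficients of $b$ have modulus proportional to $1/(n_1\cdots n_d)$. Hence (S3) holds, (A2) follows from the Hautus test, and (A3) is trivial. Corollary 5.2 gives the values announced in the introduction.

On such a rectangle, the largest $\beta$ for which all penalties in $\mathcal Q_\beta$ are stabilizing from the horizon $T$ onwards is
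$$\exp\exp\big(2\pi T/|\Omega|+O(1)\big)\qquad\text{as }T\to\infty.$$

## Conclusion

For self-adjoint parabolic systems obeying a Weyl-type bound, a large terminal penalty costs at most a dead time determined by the density of the visible eigenvalues. For non-degenerate scalar controls, this dead time is the stability threshold of the RHC method, up to a bounded term when $\gamma=1$ and asymptotically when $\gamma>1$.

Our lower bounds do not cover several actuators, and non-self-adjoint generators have not been treated. For $\gamma>1$ and arbitrary initial states, the dead time in the error estimate has been determined only up to a constant factor.

## References

[1] S. A. Avdonin and S. A. Ivanov, *Families of Exponentials*, Cambridge University Press, 1995.

[2] B. Azmi and S. S. Rodrigues, *Receding horizon control with sensor-induced positive semidefinite state penalization*, arXiv:2611.11599, 2026.

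[3] B. Beckermann and A. Gryson, *Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method*, Constr. Approx., 32 (2010).

[4] A. Bensoussan, G. Da Prato, M. C. Delfour, and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.

[5] T. Breiten and L. Pfeiffer, *On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems*, SIAM J. Control Optim., 58 (2020); arXiv:1811.02421.

[6] V. S. Buyarov and E. A. Rakhmanov, *Families of equilibrium measures in an external field on the real axis*, Sb. Math., 190 (1999).

[7] F. M. Callier, J. Winkin, and J. L. Willems, *Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction*, Internat. J. Control, 59 (1994).

[8] R. Courant and D. Hilbert, *Methods of Mathematical Physics*, Vol. I, Interscience, 1953.

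[9] H. O. Fattorini and D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal., 43 (1971).

[10] L. Grüne, M. Schaller, and A. Schiela, *Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations*, J. Differential Equations, 268 (2020).

[11] K. Kunisch and L. Pfeiffer, *The effect of the terminal penalty in receding horizon control for a class of stabilization problems*, ESAIM Control Optim. Calc. Var., 26 (2020); arXiv:1811.02426.

[12] W. H. Kwon and A. E. Pearson, *A modified quadratic cost problem and feedback stabilization of a linear system*, IEEE Trans. Automat. Control, 22 (1977).

[13] I. Lasiecka and R. Triggiani, *Control Theory for Partial Differential Equations*, Vol. I, Cambridge University Press, 2000.

[14] D. J. Newman, *A general Müntz–Jackson theorem*, Amer. J. Math., 96 (1974).

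[15] H. Qiu and H. Liu, *Stability analysis of continuous-time stochastic model predictive control under sampling noise*, arXiv:2612.25994, 2026.

[16] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996).

[17] R. Seeley, *An estimate near the boundary for the spectral function of the Laplace operator*, Amer. J. Math., 102 (1980).

[18] L. N. Trefethen, *Spectacularly large expansion coefficients in Müntz's theorem*, La Matematica, 2 (2023), pp. 31–36.

[19] D. Veldman and E. Zuazua, *Local stability and convergence of unconstrained model predictive control*, arXiv:2206.01097, 2022.
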